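# Clustering High-Dimensional Elliptical Mixtures with Unrestricted Shapes and Generators

Claude

*Autonomous unpublished manuscript*

**Abstract.** High-dimensional elliptical mixtures are usually fitted with a common radial generator and a common, sparse precision-shape matrix. Cluster-specific shapes are thought to require further structure, since they cannot be estimated from few observations. We show that they can be used for clustering long before they can be estimated. Each cluster has its own center, radial law and unstructured shape. No moments are assumed, and the shapes are only required to be comparable to one another. Let $D$ be the shape separation in relative Frobenius distance. For $n>p$ observations in dimension $p$, we show that the boundary for affine-invariant clustering is $D^2\asymp 1+p\sqrt n/(n-p)$, and we attain it in polynomial time. The procedure also recovers the number of clusters. When $D^2\asymp p$, the required sample size is $p+\Theta(\sqrt p)$ in total, so every cluster has a singular sample covariance matrix. The boundary is minimax among all procedures when $n/p$ stays above one. Without invariance, and uniformly over linear changes of coordinates, there is a sharp transition at $n=p/2$.

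## 1. Introduction

Subpopulations in high-dimensional data often differ in their dependence structure and their tails, as well as in location. Elliptical mixtures describe these three features separately. Their high-dimensional theory, however, has concentrated on clusters that differ only in location.

This paper treats the model in which all three features vary. Given the label $Z=k$, an observation in $\mathbb R^p$ is
$$X=\mu_k+R\,\Sigma_k^{1/2}U,\qquad k=1,\dots,K,$$
where $U$ is uniform on the unit sphere and the law of $R>0$ is unknown and depends on $k$.

Teng et al. (2026) and Feng and Zhuang (2026) studied the case of a common shape and a common generator, the latter in high dimension with a sparse precision matrix. Feng and Zhuang list cluster-specific shapes, cluster-specific generators and minimax lower bounds as open problems. They expect that cluster-specific shapes will need a joint graphical penalty, a shared support or a similar coupling. We find that clustering needs no sparsity or low-rank structure, and we determine how many observations it does need.

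Kernel methods are known to detect covariance differences. Couillet and Benaych-Georges (2016) and Kammoun and Couillet (2023) analyzed Gaussian mixtures with $n\asymp p$ and bounded covariance matrices. The scale $\sqrt p$ for the squared Frobenius separation already appears in that work. Cohen-Steiner and de Vitis (2019) treated distributions with concentration of measure. These guarantees refer to the Euclidean geometry of the given coordinates. They can be lost under a linear change of variables, and they exclude heavy radial tails.

Guarantees that do not depend on the coordinates come from the algorithmic literature. Bakshi et al. (2022) partially cluster Gaussian components that are separated in relative Frobenius norm, using polynomially many observations. The closest result to ours is that of Diakonikolas, Kane, Lee, Pensia and Pittas (2023), which uses about $p^2\log^5p$ observations. It tolerates adversarial outliers and does not need comparable covariances, but it concerns Gaussian components. Affine-invariant methods for location differences were developed by Brubaker and Vempala (2008), Tyler et al. (2009) and Davis, Díaz and Wang (2021). From the last paper we take the idea of working with the column space of the data matrix.

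Our method applies the normalization of Tyler (1987) to that column space or, when $n<2p$, to its orthogonal complement. The latter is the dual configuration of Gale (1956). We then cluster the squared cosines between the normalized points. The analysis shows that the unknown centers and radii together move the relevant projection matrix by only $O(1)$ in Frobenius norm. Related stability results for Tyler's scaling are due to Franks and Moitra (2020) and Kwok, Lau and Ramachandran (2021). We measure noise in cut norm, following Guédon and Vershynin (2016), and our denoising step is related to the cut decomposition of Frieze and Kannan (1999).

There are three main results. First, a polynomial-time affine-invariant procedure recovers almost all labels, and the number of clusters, once $D^2\gg1+p\sqrt n/(n-p)$. (When $n\gg p$, the largest separation must also be $o(D^2)$.) Second, no invariant procedure beats random guessing below this boundary, and no procedure at all does so when $n\ge(1+\epsilon)p$. Third, invariance costs a factor of two. For shapes with continuous relative spectra, clustering uniformly over all coordinate systems is possible when $n\ge(1/2+\epsilon)p$ and impossible when $n\le p/2$. This threshold does not depend on $K$ or on the weights.

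Section 2 describes the model and the procedure. Section 3 states the theory, and Section 4 concludes. All proofs are in Appendix A.

## Notation

We write $[n]=\{1,\dots,n\}$. The Euclidean and operator norms are $\|\cdot\|$, the Frobenius norm is $\|\cdot\|_F$, and $|\cdot|_1$ is the sum of the absolute entries. The cut norm of an $n\times n$ matrix is $\|M\|_\square=\max_{s,t\in\{\pm1\}^n}t^\top Ms$. For an $a\times a$ matrix, $M^\circ=M-(\operatorname{tr}M/a)I$. The column space is $\operatorname{col}(M)$, and $M_E$ consists of the rows indexed by $E$. The centering matrix is $J=I_n-\mathbf 1\mathbf 1^\top/n$. The Wishart law in dimension $a$ with $N$ degrees of freedom and identity scale is $\mathcal W_a(N)$. Positive constants $c,C$ may change from line to line. We write $a\lesssim b$ for $a\le Cb$, and $a\asymp b$ when also $b\lesssim a$.

## 2. Model and Method

### 2.1 Elliptical mixture with cluster-specific shapes and generators

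Let $(Z_i,R_i)$, $i\in[n]$, be i.i.d. in $[K]\times(0,\infty)$, with $\mathbb P(Z_i=k)=\pi_k$. Independently, let $U_i$ be i.i.d. uniform on the unit sphere of $\mathbb R^p$, $p\ge2$. We observe the matrix $\mathbf X$ with rows
$$X_i=\mu_{Z_i}+R_i\Sigma_{Z_i}^{1/2}U_i,\qquad \Sigma_k\succ0 .$$
Write $n_k$ for the size of cluster $k$, and put $m=n-p$.

The scale of $\Sigma_k$ can be absorbed into the radial law, so shapes are compared modulo scale. If $\ell_1^{kl}\ge\dots\ge\ell_p^{kl}$ are the logarithms of the eigenvalues of $\Sigma_k^{-1}\Sigma_l$, set
$$D_{kl}^2=\min_{a\in\mathbb R}\sum_{j=1}^p(\ell_j^{kl}-a)^2,\qquad D=\min_{k\ne l}D_{kl},\qquad \bar D=\max_{k\ne l}D_{kl}.$$
These quantities are affine invariant. The misclustering error of $\hat Z\in[K]^n$ is
$$\operatorname{err}(\hat Z)=\min_{\sigma\in\mathfrak S_K}\frac1n\sum_{i=1}^n\mathbf 1\{\sigma(\hat Z_i)\ne Z_i\}.$$

### 2.2 The clustering algorithm

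The procedure takes an upper bound $\bar K\ge K$ and assumes $n\ge p+2$.

**Primal or dual configuration.** Put $d_1=\min(p+1,n-p-1)$ and $h_1=d_1/n$. If $d_1=p+1$, let $Y\in\mathbb R^{n\times d_1}$ be a basis of $\operatorname{col}(\mathbf 1,\mathbf X)$. Otherwise let $Y$ be a basis of its orthogonal complement. We call these the *primal* and *dual* cases. Taking $Y$ in reduced column echelon form makes all later steps affine invariant.

**Tyler normalization.** Almost surely, any $d_1$ rows $y_i$ of $Y$ are linearly independent. Hence there is an invertible $T$ such that the unit vectors $\hat u_i=Ty_i/\|Ty_i\|$ satisfy
$$\Big\|h_1\sum_{i=1}^n\hat u_i\hat u_i^\top-I\Big\|_F\le\frac12.\tag{2.1}$$
Indeed, Tyler's estimator makes the left side zero (Tyler, 1987; Forster, 2002). A solution of (2.1) can be found in polynomial time (Diakonikolas, Tzamos and Kane, 2023). Define the kernel matrix $A$ by
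$$A_{ij}=h_1^2(\hat u_i^\top\hat u_j)^2\quad(i\ne j),\qquad A_{ii}=0 .$$

**Denoising by elimination.** Given $M$, the algorithm of Alon and Naor (2006) finds in polynomial time $s,t\in\{\pm1\}^n$ with $t^\top Ms\ge\varrho\|M\|_\square$, where $\varrho>0$ is an absolute constant. Start from $M_0=JAJ$. For $j=0,\dots,\bar K-1$, find such a pair for $M_j$ and set
$$M_{j+1}=M_j-\frac{M_js\,t^\top M_j}{t^\top M_js},\tag{2.2}$$
with $M_{j+1}=0$ if $M_j=0$. The denoised kernel is $L=M_0-M_{\bar K}$.

**Assignment.** For each $k\le\bar K$, apply a constant-factor $k$-median algorithm (Arya et al., 2004) to the rows of $L$ in the metric $|\cdot|_1$. Let $\hat Z^{(k)}$ be the resulting labels and $W_k$ the total cost.

### 2.3 Choosing the number of clusters

For a threshold $\lambda>0$, set
$$\hat K=\min\{k\le\bar K:(n/m)^2W_k\le\lambda\},$$
with $\hat K=\bar K$ if the set is empty. When $K$ is known, the procedure has no tuning parameter.

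## 3. High-dimensional theory

### 3.1 Assumptions

**Assumption 3.1 (Weights).** $2\le K\le\bar K$ and $\min_k\pi_k\ge c_\pi>0$.

**Assumption 3.2 (Comparable shapes).** The scales can be chosen so that $\Sigma_l\preceq\kappa\Sigma_k$ for all $k,l$.

Assumption 3.2 holds if every shape has a bounded condition number. It is much weaker, since the shapes may share arbitrarily bad conditioning. It implies $\bar D^2\lesssim p$. Nothing is assumed about the centers or the radial laws. Unless stated otherwise, constants depend only on $(\bar K,c_\pi,\kappa)$ and on a confidence level $\delta\in(0,1)$. The critical separation is
$$\Psi=1+\frac{p\sqrt n}{n-p}.$$

### 3.2 Block structure and misclustering error

The first result says that the kernel is close to a block matrix whose blocks are the clusters.

**Proposition 3.1 (Block approximation).** *Suppose Assumptions 3.1 and 3.2 hold and $\Psi+\bar D\le c_0D^2$ for a sufficiently small constant $c_0$. With probability at least $1-\delta$, we have $\min_kn_k\ge c_\pi n/2$, and there is a symmetric matrix $B=(b_{Z_iZ_j})_{i,j\le n}$ such that, for all $k\neq l$,*
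$$\|J(A-B)J\|_\square\le C\frac{m^2}{n^2}(\Psi+\bar D),\qquad n^2(b_{kk}+b_{ll}-2b_{kl})\ge c\frac{m^2}{n^2}D^2 .$$

**Theorem 3.2 (Clustering and the number of clusters).** *Suppose Assumptions 3.1 and 3.2 hold and $n\ge p+2$. With probability at least $1-\delta$,*
$$\operatorname{err}(\hat Z^{(K)})\le C\,\frac{\Psi+\bar D}{D^2},$$
*and $\hat K=K$ for every $\lambda$ with $C(\Psi+\bar D)\le\lambda\le D^2/C$.*

If $n=O(p)$, then $\bar D\lesssim\sqrt p\lesssim\Psi$. The term $\bar D$ can then be dropped, and $\lambda$ can be any sufficiently slowly diverging multiple of $\Psi$. The term also has no effect on consistency when $\bar D\asymp D$, in particular when $K=2$.

The proof uses only that the centers lie in a fixed subspace of bounded dimension. The theorem therefore also holds when finitely many factors of arbitrary strength are added to the observations, provided the data remain in general position.

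### 3.3 Minimax lower bounds

Let $\mathcal G(D)$ be the class of equal-weight mixtures of $N(0,\Sigma_1)$ and $N(0,\Sigma_2)$ that satisfy Assumption 3.2 with $\kappa=4$ and have separation at least $D$. Call a procedure *invariant* if its output is unchanged when $\mathbf X$ is multiplied on the right by an invertible matrix.

**Theorem 3.3 (Lower bounds).** *There are absolute constants $c,C$ such that the following hold for $n>p$ and $0<D^2\le cp$.*

*(i) Every procedure satisfies*
$$\sup_{\mathcal G(D)}\mathbb E\operatorname{err}(\hat Z)\ge\frac12-\frac{CD}{(1+p/\sqrt n)^{1/2}}-\frac C{\sqrt p}.$$

*(ii) Every invariant procedure satisfies*
$$\sup_{\mathcal G(D)}\mathbb E\operatorname{err}(\hat Z)\ge\frac12-\frac{CD}{\Psi^{1/2}}-\frac C{\sqrt p}.$$

These bounds hold for centered Gaussian components and unlimited computation. Thus unknown centers, unknown generators and the restriction to polynomial time do not change the order of the boundary.

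**Corollary 3.4 (Sample complexity).** *Let $p\to\infty$ and $n>p$, under the assumptions of Theorems 3.2 and 3.3 respectively.*

*(a) Suppose $D^2\asymp p$. The procedure is consistent if $(n-p)/\sqrt p\to\infty$. If $(n-p)/\sqrt p\to0$, the worst-case error of every invariant procedure tends to $1/2$.*

*(b) Suppose $1\ll D^2\ll\sqrt p$ and $\bar D=o(D^2)$. The procedure is consistent if $n\gg p^2/D^4$. If $n\ll p^2/D^4$, the worst-case error of every procedure tends to $1/2$.*

### 3.4 Fewer observations than dimensions

When $n\le p$, all data matrices of full row rank are linearly equivalent, so invariant procedures are useless. The Hunt–Stein theorem fails for the general linear group (see Lehmann and Romano, 2005), so other procedures may still succeed in every coordinate system. The next theorem determines when they do.

**Theorem 3.5 (The transition at $p/2$).**

*(i) Let $n\le p/2$, and fix any weights and any shapes. There are scales $a_k>0$ such that every procedure satisfies*
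$$\sup_{T\ \mathrm{invertible}}\mathbb E_T\operatorname{err}(\hat Z)\ge\min(\pi_1,\pi_2)-Cn^{-1/2},$$
*where $\mathbb E_T$ refers to the components $N(0,a_kT\Sigma_kT^\top)$.*

*(ii) Let $n\ge p/2+3$, and suppose Assumptions 3.1 and 3.2 hold. Put*
$$r=\Big\lfloor\frac{\min(n,p)-p/2}3\Big\rfloor,\qquad \chi=\min_{k\ne l}\big(\ell^{kl}_{\lceil p/2\rceil-r}-\ell^{kl}_{\lceil p/2\rceil+r}\big).$$
*Apply the procedure to the first $\min(n,p)-r$ coordinates. With probability at least $1-\delta$, its error is at most $Cp^{3/2}/(r\chi)^2$.*

Suppose the empirical distributions of the $\ell^{kl}_j$ have atomless limits. Then $\chi\asymp1$ whenever $n\ge(1/2+\epsilon)p$, and the error is $O_{\mathbb P}(p^{-1/2})$. This holds uniformly over centers, generators and coordinate systems. If the relative spectra have a fixed gap at their medians, $n-p/2\gg p^{3/4}$ is enough. The hard instances in part (i) are ill conditioned, so that part does not apply under an absolute bound on the condition numbers.

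## 4. Conclusion

Elliptical mixtures with unrestricted shapes and generators can be clustered in polynomial time at the optimal order of separation. This remains possible when each cluster has far fewer observations than dimensions. For shapes with continuous relative spectra, invariant procedures need $p+\Theta(\sqrt p)$ observations, and unrestricted procedures need $(1/2+o(1))p$.

Several questions remain. Our constants are not sharp, and $K$ is bounded. We do not know whether the term $\bar D$ is needed when $n\gg p$, or whether $p^{3/4}$ is the true width of the transition at $p/2$. The procedure tolerates differences between centers but does not use them, so it complements methods for the common-shape model, where $D=0$. Its numerical performance has not been examined here.

## Appendix A. Proofs of the main results

We use the following standard facts.

- The Efron–Stein inequality: $\operatorname{Var}f\le\sum_i\mathbb E(f-f_i)^2$ whenever $f_i$ does not depend on observation $i$ (Boucheron, Lugosi and Massart, 2013).
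- The Gaussian logarithmic Sobolev inequality: $\mathrm{KL}(P\|\Gamma)\le\frac12\mathbb E_P\|\nabla\log(dP/d\Gamma)\|^2$ for the standard Gaussian law $\Gamma$ (same reference).
- Haar concentration: a function on $\prod_kSO(a_k)$, $a_k\ge 3$, that is 1-Lipschitz in Frobenius norm satisfies $\mathbb P(|f-\mathbb Ef|>t)\le2\exp(-ct^2\min_ka_k)$ (Meckes, 2019, Theorem 5.17).

Also, let $M$ be a traceless symmetric $a\times a$ matrix, let $O$ be Haar distributed, and put $Y=OMO^\top$ and $\sigma=\|M\|_F^2/\{(a-1)(a+2)\}$. Invariance gives $\mathbb EY=0$ and $\mathbb EY_{ij}Y_{kl}=\sigma(\delta_{ik}\delta_{jl}+\delta_{il}\delta_{jk}-2\delta_{ij}\delta_{kl}/a)$. Hence, for symmetric $N$,
$$\mathbb EY_{12}^2=\sigma,\qquad \mathbb E\operatorname{tr}(YNYN)=\sigma\{(\operatorname{tr}N)^2+(1-2/a)\operatorname{tr}N^2\}.\tag{A.1}$$

### A.1 Preliminary lemmas

The first proof uses a random test vector, as in Sankar, Spielman and Teng (2006).

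**Lemma A.1 (Inverse moments).** *Let $M\in\mathbb R^{a\times b}$ be a standard Gaussian matrix plus an independent matrix. Let $e=a-b\ge4$ and $Q=(M^\top M)^{-1}$. Then $\mathbb E\operatorname{tr}Q\le2b/e$, and $(\mathbb E\|Q\|^r)^{1/r}\le Ca/e^2$ for $1\le r\le\lfloor e/4\rfloor$.*

*Proof.* It suffices to take $r=\lfloor e/4\rfloor$. Fix a unit vector $x$ and rotate it to the first coordinate vector. Then $1/(x^\top Qx)$ is the squared distance of the first column from the span of the others. This stochastically dominates $\chi^2_{e+1}$, so
$$\mathbb E(x^\top Qx)^r\le\prod_{j\le r}(e+1-2j)^{-1}\le(2/e)^r .$$
This gives the trace bound. For uniformly random $x$,
$$\mathbb E_x(x^\top Qx)^r\ge\|Q\|^r\,\mathbb Ex_1^{2r}=\|Q\|^r\prod_{j\le r}\frac{2j-1}{b+2j-2}\ge\|Q\|^r\Big(\frac r{3a}\Big)^r .$$
Combine the two displays. ∎

Fix $\eta=c_\pi/50\le0.01$. A $d$-dimensional subspace of $\mathbb R^n$ with orthonormal basis $V$ is called *$\gamma$-resilient* if $V_E^\top V_E\succeq\gamma I$ whenever $|E|\ge d+\eta n$. This is the erasure robustness studied by Wang (2018).

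**Lemma A.2 (Stability of Tyler's normalization).** *Let $V\in\mathbb R^{n\times d}$, $d\le0.55n$, be an orthonormal basis of a $\gamma$-resilient subspace. Put $h=d/n$, and suppose its rows are nonzero and satisfy $\sum_i(\|v_i\|^2-h)^2\le bh$. Let $\hat U\in\mathbb R^{n\times d_1}$ have rows $\sqrt{h_1}\hat u_i$, where (2.1) holds and $|d_1-d|\le r$. Suppose that, for some positive diagonal $\Delta$, one of $\operatorname{col}(\hat U)$ and $\operatorname{col}(\Delta V)$ contains the other. There is $C=C(\eta,\gamma,b,r)$ such that, if $d\ge C$,*
$$\|(\hat U\hat U^\top)^{1/2}-VV^\top\|_F\le C .$$

*Proof.* **Step 1: normalized rows.** Put $T=(V^\top\Delta^2V)^{-1/2}$ and $V'=\Delta VT$, an orthonormal basis of $\operatorname{col}(\Delta V)$. By (2.1) and the nesting,
$$\|(\hat U\hat U^\top)^{1/2}-V'V'^\top\|_F\le\tfrac12+\sqrt r.\tag{A.2}$$
Comparing row norms in (A.2), and using $n(\sqrt{h_1}-\sqrt h)^2\le r$, gives $\sum_i(\|v_i'\|-\sqrt h)^2\le C$.

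Let $u_i=v_i/\|v_i\|$ and $u_i'=v_i'/\|v_i'\|=Tu_i/\|Tu_i\|$. Let $U$ and $U'$ have rows $\sqrt h\,u_i$ and $\sqrt h\,u'_i$. Then
$$\|U-V\|_F+\|U'-V'\|_F\le C,\qquad\text{so}\qquad \|U'^\top U'-U^\top U\|_F\le C.\tag{A.3}$$
At most $b/h\le\eta n$ rows have $\|v_i\|^2>2h$. Therefore
$$h\sum_{i\in E}u_iu_i^\top\succeq\frac\gamma2I\qquad\text{whenever }|E|\ge d+2\eta n.\tag{A.4}$$

**Step 2: mass on large subspaces.** Let $P$ be an orthogonal projection of rank at least $d/2$, and let $E=\{i:\|Pu_i\|^2<\gamma\eta/4\}$. We claim that $|E|<d/2+4\eta n$.

Suppose not. If $d\le4\eta n$, then (A.4) applies to $E$, and taking the trace against $P$ gives $\gamma d/4\le\gamma\eta d/4$, which is false. If $d>4\eta n$, add at most $\lceil d/2-2\eta n\rceil$ indices so that (A.4) applies. The part of the range of $P$ orthogonal to the added vectors has dimension at least $\eta n$. The trace on that subspace gives $\gamma\eta n/2\le\gamma\eta d/4$, which is again false.

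**Step 3: the spectrum of $T$.** Rescale $T$, which does not change $u_i'$, so that $1$ is a median eigenvalue of $T^2$. Let $\mathbb E_i$ denote the average over the eigenvalues $\alpha$ of $T^2$, weighted by the squared coordinates of $u_i$ in the eigenbasis. Put
$$\phi(\alpha)=\frac{\alpha-1}{\alpha+1},\qquad\phi_+=\max(\phi,0),\qquad\phi_-=\min(\phi,0),$$
$$x_i^\pm=\mathbb E_i\{(\alpha-1)\phi_\pm(\alpha)\},\qquad t_\pm=\operatorname{tr}\{(T^2-I)\Phi_\pm\},\qquad\Phi_\pm=\phi_\pm(T^2).$$
Both $\phi_+$ and $\phi_-$ are nondecreasing, so
$$u_i'^\top\Phi_\pm u_i'-u_i^\top\Phi_\pm u_i=\frac{\operatorname{Cov}_i(\alpha,\phi_\pm)}{\mathbb E_i\alpha}\ge0 .$$
Writing the covariance with two independent copies of $\alpha$ shows that
$$\operatorname{Cov}_i(\alpha,\phi_+)\ge\mathbb P_i(\alpha\le1)\,x_i^+,\qquad\operatorname{Cov}_i(\alpha,\phi_-)\ge\mathbb P_i(\alpha\ge1)\,x_i^- .$$
Also $\mathbb E_i\alpha\le3+3x_i^+$, because $(\alpha-1)\phi(\alpha)\ge\alpha/3$ for $\alpha\ge3$. By Step 2 and (A.3), there are sets $E_\pm$ of size at least $n-d/2-4\eta n\ge d+3\eta n$ such that
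$$h\sum_{i\in E_\pm}\frac{x_i^\pm}{1+x_i^+}\le C\|\Phi_\pm\|_F.\tag{A.5}$$

Since $\min(1,x_i^+)\ge u_i^\top\Phi_+^2u_i$, (A.4) and (A.5) give $\|\Phi_+\|_F^2\le C\|\Phi_+\|_F$. Thus $\|\Phi_+\|_F\le C$. By (A.5), at most $C/h\le\eta n$ indices in $E_+$ have $x_i^+>1$. Applying (A.4) to the remaining indices gives $t_+\le C$.

It follows that $h\sum_{i\le n}x_i^+\le\|U\|^2t_+\le C$, so at most $\eta n$ indices in total have $x_i^+>1$. Remove them from $E_-$. Then (A.4) and (A.5) give $t_-\le C\|\Phi_-\|_F\le C\sqrt{t_-}$. Hence $\|T-I\|_F^2\le t_++t_-\le C$.

Finally, $\|u_i'-u_i\|\le2\|(T-I)u_i\|$, so $\|U'-U\|_F\le C$. By (A.3), $\|V'-V\|_F\le C$, and (A.2) completes the proof. ∎

**Lemma A.3 (Elimination).** *Let $B_0$ be constant on the blocks of a partition of $[n]$ into $K\le\bar K$ sets. Then $|L-B_0|_1\le C\|M_0-B_0\|_\square$.*

*Proof.* We construct block-constant matrices $B_j$. Put $e_j=\|M_j-B_j\|_\square$. At step $j$, let $a=t^\top M_js$, $x=M_js$ and $y=M_j^\top t$. Then $|x|_1,|y|_1\le\|M_j\|_\square\le a/\varrho$.

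If $a>2e_j$, obtain $B_{j+1}$ from $B_j$ by (2.2), using the same $s$ and $t$. The corresponding $a',x',y'$ satisfy $|a-a'|,|x-x'|_1,|y-y'|_1\le e_j$. In particular $a'\ge a/2>0$, and the rank of $B_j$ drops by one. If $a\le2e_j$, put $B_{j+1}=B_j$, and note that $|M_j-M_{j+1}|_1\le a/\varrho^2$. In both cases
$$|(M_j-M_{j+1})-(B_j-B_{j+1})|_1\le Ce_j .$$
Thus $e_j\le Ce_0$ for all $j\le\bar K$, and $|L-(B_0-B_{\bar K})|_1\le Ce_0$.

If the second case never occurs, then $B_{\bar K}=0$. If it occurs at step $j$, then $\|M_j\|_\square\le Ce_0$. Each later step multiplies this norm by at most $1+1/\varrho$, so $\|B_{\bar K}\|_\square\le Ce_0$. Since $B_{\bar K}$ is block constant, $|B_{\bar K}|_1\le K^2\|B_{\bar K}\|_\square\le Ce_0$. ∎

**Lemma A.4 (The dual of a Gaussian sample).** *Let $G\in\mathbb R^{n\times p}$ consist of a standard Gaussian block $G_1$ with $n_1$ rows and an independent block $G'$ of full row rank $n-n_1\le p<n$. Given $G'$, the space $\operatorname{col}(G)^\perp$ has the law of*
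$$\operatorname{col}\begin{pmatrix}H\\(G'G'^\top)^{-1/2}\,\Xi\end{pmatrix}.$$
*Here $H$ is a uniform $n_1\times m$ orthonormal frame, and $\Xi$ is an independent $(n-n_1)\times m$ standard Gaussian matrix.*

*Proof.* Let $P$ project onto the row space of $G'$. The equation $G_1^\top x+G'^\top y=0$ holds exactly when $(I-P)G_1^\top x=0$ and $y=-(G'G'^\top)^{-1}G'G_1^\top x$. The first condition defines a uniform $m$-dimensional subspace. Let $H$ be a uniform orthonormal basis of it. Since $G_1P$ is independent of $G_1(I-P)$, the matrix $\Xi=-(G'G'^\top)^{-1/2}G'G_1^\top H$ is standard Gaussian given $(G',H)$. ∎

**Lemma A.5 (Matrix $t$ versus Gaussian).** *Let $a,b,a_0\in[1,n]$ and $f\ge Cb$, and suppose $f'=f+a_0-a$ is an integer in $[f/2,2f]$. Let $\Xi\in\mathbb R^{a\times b}$ have density proportional to $\det(I+\Xi^\top\Xi/f)^{-(f+a_0)/2}$. Its Kullback–Leibler divergence from the standard Gaussian law is at most*
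$$C\Big\{\frac{n^2b^2}{f^2}+\frac{nb(a-a_0)^2(f+n)}{f^3}\Big\}.$$

*Proof.* Let $x_j$ be the eigenvalues of $\Xi^\top\Xi$. The logarithmic Sobolev inequality bounds the divergence by
$$\frac12\mathbb E\sum_j\frac{x_j(x_j-a_0)^2}{(f+x_j)^2}.$$
Integrating out a Wishart matrix shows that $\Xi$ has the law of $\Xi_0(W/f)^{-1/2}$, with $\Xi_0$ standard Gaussian and $W\sim\mathcal W_b(f')$ independent (Dickey, 1967). By Lemma A.1, $\|(W/f)^{-1}\|$ has bounded moments of each fixed order that we need. Moreover,
$$\Xi_0^\top\Xi_0-\frac{a_0}fW=(\Xi_0^\top\Xi_0-aI)-\frac{a_0}f(W-f'I)+(a-a_0)\Big(1+\frac{a_0}f\Big)I .$$
Since moments of Gaussian polynomials are equivalent, the $L^2$ norm of $\sum_j(x_j-a_0)^2$ is at most a constant times
$$b^2n(1+n/f)+b(a-a_0)^2(1+n/f)^2.$$
The $L^2$ norm of $\max_jx_j/(f+x_j)^2$ is at most $C\min(n/f^2,1/f)$. Apply the Cauchy–Schwarz inequality. ∎

### A.2 Proof of Proposition 3.1

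**Reduction to a Gaussian sample.** Since $D^2\lesssim p$, taking $c_0$ small makes $D$, $p$ and $m/\sqrt n$ as large as we wish. It also makes $Dm/n$ large. This is clear if $n\ge2p$, and otherwise $c_0D^2\ge p\sqrt n/m\ge n^2/(2m^2)$.

By affine invariance, assume $I\preceq\Sigma_k\preceq CI$. Then $D_{kl}\asymp\min_a\|\Sigma_l-a\Sigma_k\|_F$. Write $U_i=\zeta_i/\|\zeta_i\|$ with $\zeta_i$ standard Gaussian. Project the data onto a subspace of dimension $p-K$ orthogonal to all the centers. The result is $\operatorname{diag}(R_i/\|\zeta_i\|)\,G$, where the rows $g_i$ of $G$ are centered Gaussian given the labels.

Let $\mathcal V=\operatorname{col}(G)$ in the primal case and $\mathcal V=\operatorname{col}(G)^\perp$ in the dual case. A positive diagonal scaling of $\mathcal V$ is nested with $\operatorname{col}(\hat U)$, and their dimensions differ by $K+1$. This is the situation of Lemma A.2.

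The projection lowers each $\min_a\|\Sigma_l-a\Sigma_k\|_F$ by at most a constant. It therefore changes $D,\bar D,m$ and $\Psi$ only by constant factors. From now on $p,m,\Sigma_k$ refer to $G$. Put $d=\dim\mathcal V\le0.55n$ and
$$h=\frac dn,\qquad\theta=\frac{m^2}{n^2}D^2,\qquad\nu=\frac{m^2}{n^2}(\Psi+\bar D).$$
Then $\nu\gtrsim1+d/\sqrt n$, and in the primal case also $\nu\gtrsim\bar D$. For an orthonormal basis $V$ of $\mathcal V$ with rows $v_i$, define
$$S_k=\sum_{i:Z_i=k}v_iv_i^\top,\qquad\tau_k=\operatorname{tr}S_k,\qquad S(s)=\sum_is_iv_iv_i^\top,\qquad F(s)=\|S(s)\|_F .$$
For bounded $s$ these quantities are bounded by a power of $n$. Events of probability $Ce^{-cn}$, such as $\min_kn_k<c_\pi n/2$, can therefore be ignored in their moments.

**Lemma A.6 (Resilience and balancing).** *With probability at least $1-Ce^{-cn}$, the space $\mathcal V$ is $\gamma$-resilient for a constant $\gamma\in(0,1)$, $\|G\|\le C\sqrt n$, and in the primal case $G^\top G\succeq cnI$. Moreover, the $\Sigma_k$ can be multiplied by deterministic constants in $[1,C]$ so that $\mathbb E\tau_k=d\pi_k$ for every $k$.*

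*Proof.* The norm bound is standard. Since $\Sigma_k\succeq I$, Lemma A.1 applies to $G_E$ if $|E|\ge p+\eta n$, and to $G_E^\top$ if $|E|\le p-\eta n$. By Markov's inequality, the least singular value is below $\sqrt{tn}$ with probability at most $(Ct/\eta^2)^{\lfloor\eta n/4\rfloor}$. This is at most $4^{-n}$ for a small constant $t$, so a union bound covers all $E$.

The primal claims follow at once. In the dual case, let $G^\top x=0$ and $|E|\ge m+\eta n$. Then
$$\sqrt{tn}\,\|x_{E^c}\|\le\|G_{E^c}^\top x_{E^c}\|=\|G_E^\top x_E\|\le C\sqrt n\,\|x_E\|,$$
which gives resilience.

For $w\in\mathbb R^K$, let $\Lambda_w=\operatorname{diag}(e^{w_{Z_i}})$ and
$$\varphi(w)=\mathbb E\log\det(V^\top\Lambda_wV)-d\sum_k\pi_kw_k .$$
Multiplying $\Sigma_k$ by $e^{w_k}$ in the primal case, or by $e^{-w_k}$ in the dual case, replaces $\mathcal V$ by $\Lambda_w^{1/2}\mathcal V$. The derivative $\partial_k\varphi(w)$ equals $\mathbb E\tau_k-d\pi_k$ for the rescaled sample. Also $\varphi(0)=0$, and $\varphi$ is unchanged by adding a constant to $w$. It is therefore enough to show that $\varphi(w)\ge cd(\max w-\min w)-Cd$.

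Relabel so that $w_1\ge\dots\ge w_K=0$. For $j<K$, put $\beta_j=\pi_1+\dots+\pi_j$ and $E_j=\{i:Z_i\le j\}$. Consider the event that $\mathcal V$ is resilient and $|E_j|\ge(\beta_j-\eta)n$ for all $j$. By interlacing, $V_{E_j}^\top V_{E_j}$ then has at least
$$\min(d,|E_j|-\eta n-1)\ge d(\beta_j+c_\pi/3)$$
eigenvalues of size at least $\gamma$. So $V^\top\Lambda_wV$ has that many eigenvalues of size at least $\gamma e^{w_j}$, and
$$\log\det(V^\top\Lambda_wV)\ge d\log\gamma+d\sum_{j<K}(\beta_j+c_\pi/3)(w_j-w_{j+1}).$$
The event has probability at least $1-c_\pi/6$, and the log determinant is always nonnegative. Since $\sum_k\pi_kw_k=\sum_{j<K}\beta_j(w_j-w_{j+1})$, the claim follows. ∎

We adopt the balanced scales, absorb them into the radii, and apply the first part of Lemma A.6 to the rescaled sample. For fixed $k\ne l$, define $s^*\in[-1,1]^n$ by
$$s_i^*=c_\pi\big(\mathbf 1\{Z_i=k\}/\pi_k-\mathbf 1\{Z_i=l\}/\pi_l\big).$$

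**Lemma A.7 (Fluctuations).** *For every $j\in[K]$,*
$$\mathbb E\|S_j^\circ\|_F^2\lesssim\nu^2,\qquad\mathbb E(\tau_j-hn_j)^2\lesssim d,\qquad\mathbb E\sum_i(\|v_i\|^2-h)^2\lesssim h .$$
*Moreover, $\mathbb EF(s^*)^2\lesssim\nu^2$ and $\mathbb E|F(s^*)^2-\mathbb EF(s^*)^2|\lesssim\nu$.*

*Proof.* Write $S=S(s^*)$ and $F=F(s^*)$. We show below that $\operatorname{Var}\tau_j\lesssim d$. Together with balancing and $h^2\operatorname{Var}n_j\le d$, this gives the second bound. It also gives $\mathbb E(\operatorname{tr}S)^2\lesssim d$, because $\mathbb E\operatorname{tr}S=0$. Since
$$F^2=\|S^\circ\|_F^2+(\operatorname{tr}S)^2/d,\tag{A.6}$$
the first bound then implies $\mathbb EF^2\lesssim\nu^2$.

*Primal case.* Choose $a_j>0$ with $\|\Sigma_j-a_j\Sigma_1\|_F\lesssim\bar D$. The Gram matrix $\Gamma_j=\sum_{Z_i=j}g_ig_i^\top$ satisfies
$$\mathbb E\|\Gamma_j-n_ja_j\Sigma_1\|_F^2\lesssim np^2+n^2\bar D^2 .$$
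The same bound holds for $\Gamma_j-\omega_j\Gamma$, where $\Gamma=G^\top G$ and $\omega_j=n_ja_j/\sum_{j'}n_{j'}a_{j'}$. We may take $S_j=\Gamma^{-1/2}\Gamma_j\Gamma^{-1/2}$, and $\Gamma\succeq cnI$. The first bound follows.

Put $h_i=\|v_i\|^2$ and $N=(I-v_iv_i^\top)^{-1}=I+v_iv_i^\top/(1-h_i)$. Deleting observation $i$ replaces $\tau_j$ by $\operatorname{tr}(NS_j')$, where $S_j'=S_j-\mathbf 1\{Z_i=j\}v_iv_i^\top\preceq N^{-1}$. The change is at most $h_i$, so $\operatorname{Var}\tau_j\le\mathbb E\sum_ih_i^2\le d$.

The deletion replaces $F^2$ by $\operatorname{tr}\{(NS')^2\}$, where $S'=S-s_i^*v_iv_i^\top$. Resilience gives $1-h_i\ge\gamma$, and $\|S\|\le1$. Expanding shows that the change is at most $C(\|Sv_i\|+h_i^2)$. Now $\sum_i\|Sv_i\|^2=F^2$ and $h_i\lesssim\|g_i\|^2/n$. Hence $\operatorname{Var}F^2\lesssim\mathbb EF^2+nh^4+1\lesssim\nu^2$.

*Dual case.* Here $d=m$. We first show that
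$$\mathbb E\|S_j^\circ\|^4\lesssim(m/n)^2.\tag{A.7}$$
This is trivial if $m\ge c_\pi n/8$. Otherwise, change coordinates so that $\Sigma_1=I$, and use the basis of Lemma A.4. Since $p-(n-n_1)=n_1-m\gtrsim n$, Lemma A.1 shows that $\|(G'G'^\top)^{-1}\|$ is $O(1/n)$ in $L^4$.

The cluster Gram matrices of this basis are $\Gamma_1=I$ and $\Gamma_j=\Xi^\top N_j\Xi$ for $j\ge2$, where $0\preceq N_j\preceq(G'G'^\top)^{-1}$ is independent of $\Xi$. By Bernstein's inequality and a net of the unit sphere of $\mathbb R^m$, the conditional $L^4$ norm of $\|\Gamma_j-(\operatorname{tr}N_j)I\|$ is at most $C\|N_j\|\sqrt{nm}$. Put $\Gamma=\sum_j\Gamma_j\succeq I$. Then $\|\Gamma_j-\omega_j\Gamma\|$ is $O(\sqrt{m/n})$ in $L^4$ for suitable scalars $\omega_j\in[0,1]$. Since $S_j=\Gamma^{-1/2}\Gamma_j\Gamma^{-1/2}$, this proves (A.7), and hence the first bound.

Deleting observation $i$ replaces $\mathcal V$ by $\{x\in\mathcal V:x_i=0\}$. This compresses $S_j$ and $S$ to the orthogonal complement of $u=v_i/\|v_i\|$. The normalized trace $\tau_j/m$ decreases by $u^\top S_j^\circ u/(m-1)$, and $\|S^\circ\|_F^2$ decreases by
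$$2\|S^\circ u\|^2-\frac{m-2}{m-1}(u^\top S^\circ u)^2\in[0,2\|S^\circ\|^2].$$
The Efron–Stein inequality and (A.7) give $\operatorname{Var}\tau_j\lesssim m$ and $\operatorname{Var}\|S^\circ\|_F^2\lesssim m^2/n\lesssim\nu^2$. With (A.6), this proves the last claim.

*Row norms.* Given the labels, the law of $\mathcal V$ is invariant under $\prod_jSO(n_j)$, acting within clusters. We may therefore write $V=OV_0$, where $O$ is Haar distributed on this group and independent of $V_0$. The matrices $S_j$ do not depend on $O$. For $Z_i=j$, given $V_0$ and the labels, $\|v_i\|^2$ has mean $\tau_j/n_j$ and variance at most $2\operatorname{tr}S_j^2/n_j^2\le2d/n_j^2$. The third bound now follows from the second. ∎

The next lemma shows that the shape separation survives in $\mathcal V$, even when $m$ is much smaller than $p$.

**Lemma A.8 (Signal).** $\ \mathbb E\sum_{i\ne j}s_i^*s_j^*(v_i^\top v_j)^2\ge c\theta$.

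*Proof.* **Step 1: leaving out two observations.** Put $Q=(\sum_{i\ge3}g_ig_i^\top)^{-1}$. For $i=1,2$, let $\xi_i=Q^{1/2}g_i$ and $a_i=1+\|\xi_i\|^2$. By the Woodbury identity, the leading $2\times2$ block of the projection onto $\operatorname{col}(G)^\perp$ is the inverse of $I_2+(\xi_i^\top\xi_j)_{i,j\le2}$. So, in both the primal and the dual case,
$$(v_1^\top v_2)^2=\frac{(\xi_1^\top\xi_2)^2}{\{a_1a_2-(\xi_1^\top\xi_2)^2\}^2}=\sum_{r\ge1}r\,\frac{(\xi_1^\top\xi_2)^{2r}}{(a_1a_2)^{r+1}}.$$
Each term is a positive semidefinite kernel, and the two observations are i.i.d. given $Q$. Keeping only $r=1$ gives
$$\mathbb E\{s_1^*s_2^*(v_1^\top v_2)^2\mid Q\}\ge c_\pi^2\|N_k-N_l\|_F^2,\qquad N_j=\mathbb E(\xi_1\xi_1^\top/a_1^2\mid Q,Z_1=j).\tag{A.8}$$

Let $\Omega_j=Q^{1/2}\Sigma_jQ^{1/2}$ and $\gamma_j=\mathbb E(a_1^{-2}\mid Q,Z_1=j)$. Gaussian integration by parts gives
$$N_j=\gamma_j\Omega_j-4\Omega_j\,\mathbb E(\xi_1\xi_1^\top/a_1^3\mid Q,Z_1=j).$$
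The last term has Frobenius norm at most $4\gamma_j\|\Omega_j\|$. The eigenvalues of $\Omega_k$ and $\Omega_l$ agree up to a constant factor, so $\gamma_k\asymp\gamma_l$. Therefore
$$\|N_k-N_l\|_F\ge\gamma_l(\Theta-C\|Q\|),\qquad\Theta=\min_a\|Q^{1/2}(\Sigma_l-a\Sigma_k)Q^{1/2}\|_F .$$

We claim that $\Theta\ge cD/m$ with probability at least a constant $c_1>0$. Assume this for now. By Lemma A.1, outside an event of probability $c_1/2$ we have $\|Q\|\le Cn/m^2$ and $\operatorname{tr}Q\le Cp/m$. Jensen's inequality then gives $\gamma_l\ge(1+C\operatorname{tr}Q)^{-2}\ge cm^2/n^2$. Since $Dm/n$ is large, $\|N_k-N_l\|_F\ge cDm/n^2$ with probability at least $c_1/2$. Summing (A.8) over pairs proves the lemma.

If $m\ge c_\pi n/8$, the claim follows from $Q\succeq I/(Cn)$. So assume $m<c_\pi n/8$, and condition on labels with $n_k\ge c_\pi n/2$.

**Step 2: removing the other clusters.** Let $\mathcal N$ be the orthogonal complement of $\{g_i:i\ge3,\ Z_i\ne k\}$. If $n_k'$ of the observations $i\ge3$ belong to cluster $k$, then $q=\dim\mathcal N=n_k'-m+2\gtrsim n$.

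Construct $\mathcal N$ by imposing the constraints one cluster $j$ at a time. Identify the current subspace with a Euclidean space in which the restriction of $\Sigma_j$ is the identity. This changes Frobenius norms by bounded factors, and it makes the next subspace uniformly distributed. Let $P$ be the projection onto the next subspace, whose rank is at least $cn$.

For a fixed symmetric $M$ with $\|M\|_F=1$, (A.1) applied to $M^\circ$ gives $\mathbb E\|PMP\|_F^2\ge c$. By Haar concentration, $\|PMP\|_F\ge c_2$ with probability at least $1-Ce^{-cn}$. Apply this to a $(c_2/2)$-net of the unit circle in the span of the restrictions of $\Sigma_k$ and $\Sigma_l$. Since $M\mapsto PMP$ is a contraction, $\|PMP\|_F\ge(c_2/2)\|M\|_F$ on the whole span.

After at most $K-1$ steps, choose a basis $H\in\mathbb R^{p\times q}$ of $\mathcal N$ with $H^\top\Sigma_kH=I$. With probability at least $1-Ce^{-cn}$, the matrix $M=H^\top\Sigma_lH$ satisfies $\|M^\circ\|_F\ge cD$.

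**Step 3: the last cluster.** Given $H$, the matrix $W=H^\top Q^{-1}H$ has law $\mathcal W_q(n_k')$. Write $W^{-1}=\sum_i\rho_io_io_i^\top$, with Haar eigenvectors independent of the eigenvalues. The matrix $Q^{-1/2}HW^{-1/2}$ has orthonormal columns, so
$$\Theta^2\ge\min_a\|W^{-1/2}(M-aI)W^{-1/2}\|_F^2\ge\sum_{i\ne j}\rho_i\rho_j(o_i^\top M^\circ o_j)^2.$$
By (A.1), $\mathbb E(o_i^\top M^\circ o_j)^2\asymp\|M^\circ\|_F^2/q^2$. Conditioning on $o_i$ gives $\mathbb E(o_i^\top M^\circ o_j)^4\lesssim\|M^\circ\|_F^4/q^4$. By the Minkowski and Paley–Zygmund inequalities, given the $\rho_i$,
$$\Theta^2\ge c\,\frac{D^2}{n^2}\sum_{i\ne j}\rho_i\rho_j$$
with probability at least $c$.

Each $1/(W^{-1})_{ii}$ has law $\chi^2_{m-1}$, and $\operatorname{tr}W^{-1}\ge q^2/\sum_i\{(W^{-1})_{ii}\}^{-1}$. So $\sum_i\rho_i\ge q/(4m)$ with probability at least $3/4$. By Lemma A.1, $\max_i\rho_i\le Cn/m^2$ with probability at least $3/4$. On both events $\sum_{i\ne j}\rho_i\rho_j\ge cn^2/m^2$, because $m$ is large. This proves the claim. ∎

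**Proof of Proposition 3.1.** Define
$$b_{kl}=\frac{\operatorname{tr}(S_kS_l)}{n_kn_l}-\frac{h^2}{n_k}\mathbf 1\{k=l\}.$$
If $\bar s_j$ is the mean of $s$ over cluster $j$, then
$$s^\top Bs=\Big\|\sum_j\bar s_jS_j\Big\|_F^2-h^2\sum_jn_j\bar s_j^2.\tag{A.9}$$
We apply Markov's inequality to the bounds of Lemma A.7 and to $|n_j-n\pi_j|/\sqrt n$. The constants are chosen so that all statements below hold together with probability at least $1-\delta$.

*Signal.* The third bound of Lemma A.7 gives $\mathbb E\sum_i|\|v_i\|^4-h^2|\lesssim h+h\sqrt{nh}\lesssim\nu$. By Lemma A.8,
$$\mathbb E\{F(s^*)^2-h^2\|s^*\|^2\}\ge c\theta-C\nu .$$
Both terms lie within $C\nu$ of their means. Let $s'$ be $s^*$ with each $\pi_j$ replaced by $n_j/n$. Then $\max_i|s_i'-s_i^*|\lesssim n^{-1/2}$, so $|F(s')-F(s^*)|\lesssim\sqrt{d/n}\le1$. Also $F(s^*)\lesssim\nu$. Since $s'$ is constant on clusters, (A.9) gives
$$c_\pi^2n^2(b_{kk}+b_{ll}-2b_{kl})=F(s')^2-h^2\|s'\|^2\ge c\theta-C\nu\ge c\theta/2 .$$

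*Noise.* Let $\mathcal S=\{J(x\pm y)/4:x,y\in\{\pm1\}^n\}\subset[-1,1]^n$. Write $V=OV_0$ as in Lemma A.7, and condition on $V_0$ and the labels. Split $s$ into its cluster means and its within-cluster deviations. By (A.1),
$$\mathbb E_OF(s)^2=\Big\|\sum_j\bar s_jS_j\Big\|_F^2+\sum_j\sigma_j\sum_{i:Z_i=j}(s_i-\bar s_j)^2,\qquad\sigma_j=\frac{\tau_j^2+(1-2/n_j)\operatorname{tr}S_j^2}{(n_j-1)(n_j+2)}.$$
Since $|\tau_j-hn_j|\lesssim\sqrt d$ and $\operatorname{tr}S_j^2\le d$, we have $n|\sigma_j-h^2|\lesssim d^{3/2}/n\lesssim\nu$. Thus
$$\mathbb E_OF(s)^2=s^\top Bs+h^2\|s\|^2+O(\nu).$$
For $s\in\mathcal S$ we have $\sum_jn_j\bar s_j=0$. Moreover,
$$\|S_j-(n_j/n)I\|_F^2=\|S_j^\circ\|_F^2+(\tau_j-hn_j)^2/d\lesssim\nu^2 .$$
Hence $\mathbb E_OF(s)^2\lesssim\nu^2$ on $\mathcal S$.

The map $O\mapsto F(s)$ is 2-Lipschitz, and $|\mathcal S|\le2\cdot4^n$. By Haar concentration and a union bound, with probability at least $1-e^{-n}$ we have $|F(s)-(\mathbb E_OF(s)^2)^{1/2}|\le C$ for all $s\in\mathcal S$. Consequently
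$$F(s)\lesssim\nu,\qquad|F(s)^2-h^2\|s\|^2-s^\top Bs|\lesssim\nu\qquad(s\in\mathcal S).\tag{A.10}$$

*Transfer to the observed kernel.* Put $P=(\hat U\hat U^\top)^{1/2}$ and $\hat F(s)=\|P\operatorname{diag}(s)P\|_F$. Then $s^\top As=\hat F(s)^2-h_1^2\|s\|^2$. Lemma A.2 gives $\|P-VV^\top\|_F\le C$, so $|\hat F(s)-F(s)|\le C$ on $\mathcal S$. Also $n|h_1^2-h^2|\le C$. By (A.10), $|s^\top(A-B)s|\lesssim\nu$ on $\mathcal S$. Polarization gives $\|J(A-B)J\|_\square\lesssim\nu$. ∎

### A.3 Proof of Theorem 3.2

If $\Psi+\bar D>c_0D^2$, both claims are trivial for large $C$. Otherwise work on the event of Proposition 3.1, and put $B_0=JBJ$. Lemma A.3 gives $|L-B_0|_1\le C\nu$. In particular $W_K\le C\nu$.

Let $\beta_k\in\mathbb R^n$ be the common row of $B_0$ on cluster $k$, and let $\mathbf 1_k$ be the indicator of that cluster. The inner product of $\beta_k-\beta_l$ with $\mathbf 1_k/n_k-\mathbf 1_l/n_l$ equals $b_{kk}+b_{ll}-2b_{kl}$. Hence $|\beta_k-\beta_l|_1\ge\vartheta:=c\theta/n$.

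Consider the solution with $k$ centers. Call $i$ *good* if its assigned center is at distance less than $\vartheta/2$ from $\beta_{Z_i}$. At most $2(W_k+C\nu)/\vartheta$ indices are not good, and good indices from different clusters have different centers.

If $k<K$, some cluster has no good index, so $W_k\ge c\theta-C\nu\ge c\theta/2$. Together with $W_K\le C\nu$, this proves the claim about $\hat K$. If $k=K$, at most $Cn\nu/\theta<\min_jn_j$ indices are not good. The good indices then match clusters to centers bijectively, and $\operatorname{err}(\hat Z^{(K)})\le C\nu/\theta$. ∎

### A.4 Proof of Theorem 3.3 and Corollary 3.4

Put a prior on $(\Sigma_1,\Sigma_2)$. Let $\mathcal I$ be the mutual information between the labels and the statistic that the procedure uses. Code the labels as $\pm1$. The Donsker–Varadhan inequality gives, for all $t>0$,
$$t\,\mathbb E\Big|\sum_iZ_i\hat Z_i\Big|\le\mathcal I+\log2+nt^2/2 .$$
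Hence
$$\mathbb E\operatorname{err}(\hat Z)\ge\frac12-\sqrt{\frac{\mathcal I+\log2}{2n}}.\tag{A.11}$$
We bound $\mathcal I$ by the average divergence of the law given the labels from a law that does not depend on the labels. Throughout, $\Sigma_1=I$.

Let $N=\lfloor c_1p^2/D^2\rfloor$ and $W\sim\mathcal W_p(N)$. Because $D^2\le cp$, the ratio $N/p$ is as large as we wish. With probability at least $1-Ce^{-p}$, the spectrum of $W/N$ lies in $[1/2,2]$. The sum of the squared off-diagonal entries of $W/N$ has mean $p(p-1)/N$ and variance $O(p^2/N^2)$. So, for small $c_1$, the shape distance between $I$ and $W$ is at least $D$ with probability at least $1-C/p$. The two Wishart priors below therefore put mass at least $1-C/p$ on $\mathcal G(D)$.

*(i)* Take $\Sigma_2=(W/N)^{-1}$. Given the labels, the rows of cluster 2 have the density in Lemma A.5, with $a=a_0=n_2$, $b=p$ and $f=N$. Thus $\mathcal I\lesssim n^2p^2/N^2\lesssim n^2D^4/p^2$. By (A.11), the worst-case error is at least
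$$\tfrac12-CD^2\sqrt n/p-C/\sqrt p .$$
This proves (i) when $p\ge\sqrt n$. When $p<\sqrt n$, we may assume $D\le1$. Take $\Sigma_2=\operatorname{diag}(e^{D/\sqrt2},e^{-D/\sqrt2},1,\dots,1)$. Then $\mathcal I\lesssim nD^2$, and (A.11) again gives the claim.

*(ii)* If $m>p/2$, then $\Psi\asymp1+p/\sqrt n$ and (i) applies. Let $m\le p/2$. An invariant procedure depends only on $\operatorname{col}(\mathbf X)^\perp$. Put $f=N+m-n/2\in[N/2,N]$ and $\Sigma_2=W/f$. The event $1\le n_2\le p$ fails with probability at most $Ce^{-cp}$. When it fails, replace the observed subspace by a uniform one. This changes the risk by at most that probability.

Otherwise, write the rows of cluster 2 as $G'=G_0\Sigma_2^{1/2}$ with $G_0$ standard Gaussian. Put $\Gamma=G_0G_0^\top$. Then $G'G'^\top=\Gamma^{1/2}(W'/f)\Gamma^{1/2}$, where $W'\sim\mathcal W_{n_2}(N)$ is independent of $\Gamma$. By Lemma A.4, the observed subspace has the law of
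$$\operatorname{col}\begin{pmatrix}H\\\Gamma^{-1/2}\,\Xi\end{pmatrix},\qquad\Xi=(W'/f)^{-1/2}\,\Xi_0,$$
where $\Xi_0$ is an $n_2\times m$ standard Gaussian matrix and $H,\Gamma,\Xi$ are independent. Replacing $\Xi$ by $\Xi_0$ gives the case $\Sigma_2=I$, in which the subspace is uniform whatever the labels.

Integrating out $W'$ shows that $\Xi$ has density proportional to $\det(I+\Xi^\top\Xi/f)^{-(N+m)/2}$. Apply data processing and Lemma A.5 with $a=n_2$, $a_0=n/2$ and $b=m$. Since $f\ge n$ and $\mathbb E(n_2-n/2)^2\le n$,
$$\mathcal I\lesssim\frac{n^2m^2}{f^2}\lesssim\frac{m^2D^4}{p^2}\lesssim\frac{nD^4}{\Psi^2}.$$
Now (A.11) proves (ii).

Corollary 3.4 follows by substituting its hypotheses into Theorems 3.2 and 3.3. ∎

### A.5 Proof of Theorem 3.5

*(i)* Choose coordinates in which $\Sigma_1=I$ and $\Sigma_2$ is diagonal with ordered entries. Scale $\Sigma_2$ so that $1$ is a median entry. For $j\le p/2$, the plane of coordinates $j$ and $p+1-j$ contains a unit vector $x_j$ with $x_j^\top\Sigma_2x_j=1$. These vectors are orthonormal for both quadratic forms. After a further change of coordinates, $\mathbf X=(\mathbf X',\mathbf X'')$, where $\mathbf X'$ has $\lfloor p/2\rfloor$ columns and its rows have the same law in clusters 1 and 2.

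Let $\Xi$ be an independent standard Gaussian matrix. For $t>0$, apply the invertible linear map
$$(\mathbf X',\mathbf X'')\mapsto(\mathbf X',\ \mathbf X'\Xi+t\mathbf X'').$$
Given $\mathbf X$ and the labels, the columns of the second block are independent Gaussian vectors. Their means are the columns of $t\mathbf X''$. Their covariance $\mathbf X'\mathbf X'^\top$ is nonsingular, because $n\le p/2$. By dominated convergence, as $t\to0$, the joint law of the labels and the data converges in total variation to its law at $t=0$.

At $t=0$, condition on the data and on the set $\{i:Z_i\in\{1,2\}\}$. The labels on this set remain i.i.d., with probabilities proportional to $\pi_1$ and $\pi_2$. For each fixed relabeling, the errors on this set are therefore independent, each with probability at least $\min(\pi_1,\pi_2)/(\pi_1+\pi_2)$. Hoeffding's inequality and a union bound over the $K!$ relabelings give the claim.

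*(ii)* The bound is trivial if $r=1$, so let $r\ge2$ and put $q=\min(n,p)-r\ge p/2+2r$. The first $q$ coordinates follow the model of Section 2.1. Their shapes are the principal submatrices of the $\Sigma_k$, and Assumption 3.2 holds with the same $\kappa$.

Fix $k\ne l$, and let $\ell_1'\ge\dots\ge\ell_q'$ be the relative log-eigenvalues of these submatrices. The Courant–Fischer theorem gives $\ell^{kl}_{j+p-q}\le\ell_j'\le\ell^{kl}_j$. Hence, for $j\le r$,
$$\ell_j'-\ell'_{q+1-j}\ge\ell^{kl}_{p-q+j}-\ell^{kl}_{q+1-j}\ge\chi .$$
The squared separation of the marginal model is therefore at least $r\chi^2/2$. Its value of $\Psi+\bar D$ is at most $Cp^{3/2}/r$. Apply Theorem 3.2. ∎
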